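\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Spherical Caps, Sums of Frame Vectors, and the Cosine Measure of Gaussian Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine measure of a frame records how closely its vectors approximate every direction in space. Forstater and Strohmer proved that the cosine measure of $m$ Gaussian vectors in $\R^n$ concentrates exponentially in three regimes of growth of $m$. We give a short, self-contained proof that treats the three regimes at once. The upper bound holds for every frame and comes from counting sums of frame vectors. The lower bound is a union bound. The argument also improves the failure probability from $Ce^{-cn}$ to $(m/n)^{-n}$ in the first two regimes.
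\end{abstract}

\section{Introduction}

A frame in $\R^n$ is a finite spanning set. It is called conic, or positively spanning, if non-negative coefficients suffice to represent every vector. Such frames supply the search directions of many derivative-free optimization methods. The guarantees for these methods depend on the cosine measure, which is large when every direction makes a small angle with some frame vector.

Frames of maximal cosine measure are rarely known, so it is natural to ask how well a random frame performs. Forstater and Strohmer~\cite[Theorem~5.2]{FS} answered this with an exponential concentration theorem for Gaussian frames, whose proof rests on the integral geometry of random polytopes. We prove their theorem in full by an elementary argument. The main point is that the upper tail does not depend on the frame being random: no frame at all has a cosine measure noticeably above the Gaussian value.

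Section~\ref{sec:background} collects two basic facts about convex hulls and spherical caps and reviews earlier work. In Section~\ref{sec:upper}, we bound the cosine measure of an arbitrary frame from above. In Section~\ref{sec:random}, we prove the matching lower bound for Gaussian frames and deduce the concentration theorem, Theorem~\ref{thm:main}. We end by recovering the non-asymptotic bounds of~\cite{FS} as well, in Section~\ref{sec:nonasymptotic} and Appendix~\ref{sec:appendix}; these two parts are not needed for Theorem~\ref{thm:main}.

\section{Mathematical Background}
\label{sec:background}

We write $B$ for the closed unit ball of $\R^n$. Unless stated otherwise, $m>n\ge3$. Set
\[
\alpha:=\frac mn,\qquad L:=\log\alpha,\qquad
\rho:=\sqrt{1-e^{-2L/(n-2)}}.
\]
The number $\rho$ will be the center of concentration in every regime. It satisfies
\begin{equation}
(1-\rho^2)^{(n-2)/2}=\frac1\alpha
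\qquad\text{and}\qquad
\rho^2\le\frac{2L}{n-2}.
\label{eq:rho}
\end{equation}
We use the estimate $\binom ab\le(ea/b)^b$ and Bernoulli's inequality. For $x\in[0,1]$, the latter says that $(1-x)^p\ge1-px$ if $p\ge1$, and $(1-x)^p\le1-px$ if $0<p\le1$.

\subsection{Cosine Measure and Convex Hulls}

\begin{definition}[Cosine measure]
For a finite set $F$ of nonzero vectors in $\R^n$, let
\[
\cm F:=\min_{\|v\|=1}\ \max_{f\in F}\frac{\ip fv}{\|f\|}.
\]
\end{definition}

For unit vectors, a positive cosine measure is the radius of the largest centered ball in the convex hull. This standard fact also appears in~\cite[Lemma~5.1]{FS}.

\begin{lemma}[Inscribed ball]
\label{lem:ball}
Let $F\subset\R^n$ be finite and nonempty, and let $h>0$. Then $hB\subseteq\conv F$ if and only if $\max_{f\in F}\ip fv\ge h$ for every unit vector $v$.
\end{lemma}

\begin{proof}
If $hv\in\conv F$, then $\max_f\ip fv\ge\ip{hv}v=h$. Conversely, if some $x\in hB$ lies outside $\conv F$, separation gives a unit vector $v$ with $\max_f\ip fv<\ip xv\le h$.
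\end{proof}

\subsection{Spherical Caps}

Let $u$ be uniform on $\Sph$. For a fixed unit vector $v$, the measure of the cap at height $h$ is $\sigma(h):=\Pp\{\ip uv\ge h\}$. It is easiest to estimate by looking at two coordinates of $u$ together.

\begin{lemma}[Cap estimates]
\label{lem:caps}
For $0<h\le1$ and $0<\eps<1$,
\[
\sigma(h)\le(1-h^2)^{(n-2)/2}
\qquad\text{and}\qquad
\sigma\bigl((1-\eps)\rho\bigr)\ge\frac{\sqrt\eps}{\pi}\,\alpha^{\eps-1}.
\]
\end{lemma}

\begin{proof}
Write the first two coordinates of $u$ as $(R\cos\varphi,R\sin\varphi)$. By rotation invariance, $\varphi$ is uniform on $[-\pi,\pi]$ and independent of $R$. Since $u$ is distributed as a normalized Gaussian vector, $1-R^2$ has the law of $\chi^2_{n-2}/(\chi^2_{n-2}+\chi^2_2)$ with independent chi-square variables. This is the $\mathrm{Beta}(\frac{n-2}2,1)$ law, so
\[
\Pp\{R\ge r\}=(1-r^2)^{(n-2)/2},\qquad 0\le r\le1.
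\]
The first estimate follows from $R\cos\varphi\le R$.

If $|\varphi|\le\sqrt\eps$, then $\cos\varphi=\sqrt{1-\sin^2\varphi}\ge\sqrt{1-\eps}$. If also $R\ge\sqrt{1-\eps}\,\rho$, then $R\cos\varphi\ge(1-\eps)\rho$. By independence, Bernoulli's inequality, and \eqref{eq:rho},
\[
\sigma\bigl((1-\eps)\rho\bigr)
\ge\frac{\sqrt\eps}\pi\bigl(1-(1-\eps)\rho^2\bigr)^{(n-2)/2}
\ge\frac{\sqrt\eps}\pi\,\alpha^{-(1-\eps)}.\qedhere
\]
\end{proof}

\subsection{Previous Work on Random and Extremal Polytopes}

Bonnet and O'Reilly~\cite{BO} located the heights of all facets of the convex hull of random points on the sphere. Their results give the limits in Theorem~\ref{thm:main} in probability. Forstater and Strohmer~\cite{FS} obtained exponential rates by following this analysis and correcting one of its estimates. Their proof starts from an exact integral formula for the expected number of facets with height in a given interval. It takes from~\cite{BO} the asymptotics of a normalizing constant, an estimate for a beta integral, the asymptotics of two cutoff heights, and the bound on the number of high facets. The proof below uses none of these.

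Our lower bound keeps the union bound over possible facets from~\cite{BO,FS}. In particular, inequality~\eqref{eq:union} below occurs in~\cite{FS}, where it is deduced from the integral formula. We obtain it by conditioning on the vertices of the facet, a classical device that Milo~\cite[Section~4.1]{Milo} also uses for the inradius of a symmetric Gaussian polytope. B\"urgisser, Cucker, and Lotz~\cite{BCL} give integral bounds for the same probability, phrased in terms of covering the sphere by random caps.

For arbitrary frames, upper bounds of order $\sqrt{L/n}$ go back to B\'ar\'any and F\"uredi~\cite{BF}, Carl and Pajor~\cite{CP}, and Gluskin~\cite{Gluskin}. Gluskin's approach through \v{S}id\'ak's inequality offers another route to such bounds, and we claim no priority for the statement of Theorem~\ref{thm:upper}. Our proof combines two familiar ideas. One is the area bound for a covering by caps; see~\cite[Lecture~2]{Ball}. The other is Maurey's empirical method~\cite{Pisier}, with samples counted without regard to order; see the opening chapter of~\cite{Vershynin}. In the subexponential regime, the area bound alone gives $\log m$ in place of $\log(m/n)$, while the usual volume form of Maurey's argument loses a factor $\sqrt e$. Applying the area bound to the \emph{directions} of Maurey's sums removes both losses.

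\section{The Cosine Measure of Arbitrary Frames}
\label{sec:upper}

\begin{theorem}[Deterministic upper bound]
\label{thm:upper}
For every $\eps>0$ there is an $\alpha_0(\eps)$ such that, whenever $n\ge3$ and $m/n\ge\alpha_0(\eps)$, every family $F$ of $m$ unit vectors in $\R^n$ satisfies
\[
\cm F\le(1+\eps)\rho.
\]
\end{theorem}

The proof uses the following lemma. It says that passing to sums of $k$ frame vectors multiplies a small cosine measure by almost $\sqrt k$, or more.

\begin{lemma}[Sums of frame vectors]
\label{lem:sums}
Let $F$ be a finite family of unit vectors with $\mu:=\cm F>0$. For $k\ge1$, let $F_k$ be the set of nonzero sums of $k$ vectors of $F$, with repetition allowed. Then
\[
\cm F_k\ge\frac{\sqrt k\,\mu}{\sqrt{1+(k-1)\mu^2}}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and put $t:=\max_{s\in F_k}\ip sv/\|s\|$. Since $F_k$ contains $kf$ for each $f\in F$, we have $t>0$. By Lemma~\ref{lem:ball}, $\mu v$ is a convex combination of the vectors of $F$, so it is the mean of a random vector with values in $F$. Let $S$ be the sum of $k$ independent copies of this random vector. Then $\ip Sv\le t\|S\|$, and therefore
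\[
k\mu=\E\ip Sv\le t\sqrt{\E\|S\|^2}=t\sqrt{k+k(k-1)\mu^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\mu:=\cm F>0$ and $L\ge1$. Take $k:=\lceil n/L^2\rceil$, so that $k\le n<m$. A sum does not depend on the order of its terms, so
\[
|F_k|\le\binom{m+k-1}k\le\Bigl(\frac{2em}k\Bigr)^k\le(2eL^2\alpha)^k=\alpha^{k\theta},
\qquad
\theta:=1+\frac{\log(2eL^2)}L.
\]
Let $\nu:=\cm F_k$. The caps at height $\nu$ around the directions of $F_k$ cover the sphere, so Lemma~\ref{lem:caps} gives $1\le\alpha^{k\theta}(1-\nu^2)^{(n-2)/2}$. By \eqref{eq:rho} and Bernoulli's inequality,
\[
1-\nu^2\ge(1-\rho^2)^{k\theta}\ge1-k\theta\rho^2.
\]
Thus $\nu^2\le k\theta\rho^2$, and Lemma~\ref{lem:sums} yields $\mu^2\le\theta\rho^2\bigl(1+(k-1)\mu^2\bigr)$. Dividing by $\theta\mu^2$ and using \eqref{eq:rho} again,
\[
\frac{\rho^2}{\mu^2}
\ge\frac1\theta-(k-1)\rho^2
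\ge\frac1\theta-\frac n{L^2}\cdot\frac{2L}{n-2}
\ge\frac1\theta-\frac6L.
\]
The right-hand side depends only on $\alpha$ and tends to $1$ as $\alpha\to\infty$.
\end{proof}

\section{The Cosine Measure of Random Frames}
\label{sec:random}

From now on, $g_1,\dots,g_m$ are independent $N(0,I_n)$ vectors. Their normalizations $u_i:=g_i/\|g_i\|$ are independent and uniform on $\Sph$, and we write
\[
\mu_{n,m}:=\cm\{u_1,\dots,u_m\}=\min_{\|v\|=1}\ \max_{1\le i\le m}\ip{u_i}v.
\]

\subsection{Facets and the Lower Tail}

\begin{theorem}[Lower tail]
\label{thm:lower}
For every $\eps\in(0,1)$ there is an $\alpha_1(\eps)$ such that, whenever $n\ge3$ and $m/n\ge\alpha_1(\eps)$,
\[
\Pp\{\mu_{n,m}<(1-\eps)\rho\}\le\alpha^{-n}.
\]
\end{theorem}

\begin{proof}
Put $h:=(1-\eps)\rho$ and $P:=\conv\{u_1,\dots,u_m\}$. Every hyperplane meets the sphere in a null set, so almost surely any $n+1$ of the $u_i$ are affinely independent. Then $P$ is the intersection of its facet halfspaces, and each facet hyperplane is the affine hull of $n$ of the $u_i$.

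Suppose that $\mu_{n,m}<h$. By Lemma~\ref{lem:ball}, some facet halfspace fails to contain $hB$. Its outward unit normal $w$ then satisfies $\ip{u_j}w<h$ for every $j$. This holds whether or not $P$ contains the origin.

Now fix a set $I$ of $n$ indices and condition on $(u_i)_{i\in I}$. The affine hull of these points has two unit normals. For each such normal $w$, the probability that $\ip{u_j}w<h$ for all $j\notin I$ is $(1-\sigma(h))^{m-n}$. Summing over $I$ and $w$ gives
\begin{equation}
\Pp\{\mu_{n,m}<h\}\le2\binom mn\bigl(1-\sigma(h)\bigr)^{m-n}.
\label{eq:union}
\end{equation}
If $\alpha\ge2$, then $m-n\ge n\alpha/2$, and by Lemma~\ref{lem:caps} the right-hand side is at most
\[
2(e\alpha)^ne^{-n\alpha\sigma(h)/2}
\le\left[2e\alpha\exp\Bigl(-\frac{\sqrt\eps}{2\pi}\,\alpha^{\eps}\Bigr)\right]^n.
\]
The expression in brackets is at most $1/\alpha$ once $\alpha$ is large in terms of $\eps$.
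\end{proof}

\subsection{Concentration in the Three Regimes}

We can now prove \cite[Theorem~5.2]{FS}. The bounds stated there are $Ce^{-cn}$ in the first two regimes and $Ce^{-cn\log m}$ in the third.

\begin{theorem}[Exponential concentration]
\label{thm:main}
Let $n\to\infty$ and $m/n\to\infty$, and fix $\eps>0$. The following bounds hold for all sufficiently large $n$.
\begin{enumerate}
\item \textbf{Subexponential regime.} If $\log m=o(n)$, then
\[
\Pp\left\{\left|\frac{\mu_{n,m}}{\sqrt{2\log(m/n)/n}}-1\right|>\eps\right\}\le(m/n)^{-n}\le e^{-n}.
\]
\item \textbf{Exponential regime.} If $(\log m)/n\to\gamma\in(0,\infty)$, then
\[
\Pp\left\{\left|\mu_{n,m}-\sqrt{1-e^{-2\gamma}}\right|>\eps\right\}\le(m/n)^{-n}\le e^{-n}.
\]
\item \textbf{Superexponential regime.} If $(\log m)/n\to\infty$, then
\[
\Pp\{\mu_{n,m}<1-\eps\}\le(m/n)^{-n}\le e^{-\frac12n\log m}.
\]
\end{enumerate}
\end{theorem}

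\begin{proof}
We may assume that $\eps<1$. In the three regimes, $2L/(n-2)$ tends to $0$, $2\gamma$, and $\infty$, respectively. By the definition of $\rho$, we have $\rho/\tau\to1$, where respectively
\[
\tau:=\sqrt{2L/n},\qquad\tau:=\sqrt{1-e^{-2\gamma}},\qquad\tau:=1.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower}, applied with $\eps/2$, therefore give for large $n$
\[
\Pp\{|\mu_{n,m}-\tau|>\eps\tau\}
\le\Pp\{|\mu_{n,m}-\rho|>\eps\rho/2\}
\le(m/n)^{-n}.
\]
Since $\tau\le1$ in the last two regimes, this proves the first inequality in each part. The second holds because eventually $m/n\ge e$, and in the third regime eventually $m/n\ge\sqrt m$.
\end{proof}

\subsection{Non-asymptotic Bounds}
\label{sec:nonasymptotic}

Forstater and Strohmer also prove non-asymptotic bounds~\cite[Theorems~5.3 and~5.4]{FS} by two further arguments, one based on Gordon's min--max theorem and one on a weighted second moment. The thresholds $\alpha_0$ and $\alpha_1$ above do not depend on $n$, so their bounds on $\mu_{n,m}$ follow from what we have already shown.

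\begin{corollary}
\label{cor:nonasymptotic}
Let $\eps\in(0,1)$ and $n\ge1$, and let $\alpha$ be sufficiently large in terms of $\eps$ alone. Then $\mu_{n,m}\le(1+\eps)\sqrt{2L/n}$ for every realization of the frame. If in addition $L\le\eps n/2$, then
\[
\Pp\bigl\{\mu_{n,m}<(1-\eps)\sqrt{2L/n}\bigr\}\le\alpha^{-n}.
\]
\end{corollary}

\begin{proof}
If $n\le2L$, the first claim is trivial and the hypothesis of the second fails. So assume that $n>2L\ge4$. From $x-x^2/2\le1-e^{-x}\le x$ for $x\ge0$, we obtain
\[
\frac{2L}n\Bigl(1-\frac Ln\Bigr)\le\rho^2\le\frac{2L}{n-2}\le\frac{2L}n\cdot\frac L{L-1}.
\]
Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\eps/2$, and note that $(1-\eps/2)^{3/2}\ge1-\eps$.
\end{proof}

The condition $L\le\eps n/2$ loses nothing in comparison with~\cite[Theorem~5.3]{FS}. The bound there contains the term $me^{-n\eps^2/18}$, which exceeds $1$ when the condition fails. The two cited theorems also contain estimates for the unnormalized vectors $g_i$, which we prove in Appendix~\ref{sec:appendix}.

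\appendix

\section{Unnormalized Gaussian Frames}
\label{sec:appendix}

Let $K_{n,m}:=\min_{\|v\|=1}\max_i\ip{g_i}v$ and $t:=\sqrt{2L}$. For large $\alpha$, the bounds on $K_{n,m}$ in~\cite[Theorems~5.3 and~5.4]{FS} are at least $2e^{-cn}$ for the lower tail and of order $1/t$ for the upper tail. Both follow from the next result.

\begin{theorem}
Let $\eps\in(0,1)$ and $n\ge1$, and let $\alpha$ be sufficiently large in terms of $\eps$ alone. Then
\[
\Pp\{K_{n,m}<(1-\eps)t\}\le\alpha^{-n}
\qquad\text{and}\qquad
\Pp\{K_{n,m}\ge t\}\le(3/t)^n.
\]
\end{theorem}

\begin{proof}
\textbf{Lower tail.}
The length $R$ of a standard Gaussian vector in the plane satisfies $\Pp\{R\ge r\}=e^{-r^2/2}$. The polar-coordinate argument of Lemma~\ref{lem:caps} therefore gives $\Pp\{Z\ge(1-\eps)t\}\ge\frac{\sqrt\eps}\pi\alpha^{\eps-1}$ for $Z\sim N(0,1)$. The proof of Theorem~\ref{thm:lower} now applies with $g_i$ in place of $u_i$, with $h=(1-\eps)t$, and with $\Pp\{Z\ge h\}$ in place of $\sigma(h)$.

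\medskip\noindent
\textbf{Upper tail.}
Let $D:=|\det[g_1,\dots,g_n]|$, and let $H$ be the distance from the origin to the affine hull of $g_1,\dots,g_n$. We first recall the well-known law of $H$, arguing as in~\cite[Section~4.1]{Milo}. Let $\bar g$ be the average of these $n$ vectors. We have $H=|\ip{\bar g}w|$ and $D=HW$, where the unit normal $w$ and the base volume $W$ depend only on the differences $g_i-g_j$. Since $\bar g\sim N(0,I_n/n)$ is independent of the differences, $H$ is distributed as $|Z|/\sqrt n$ and is independent of $W$. Using $\E D^2=n!$, we get
\[
\E\bigl[D\,\mathbf 1_{\{H\ge t\}}\bigr]=e^{-nt^2/2}\,\E D\le\alpha^{-n}\sqrt{n!}.
\]

If $K_{n,m}\ge t$, then $tB\subseteq\conv\{g_1,\dots,g_m\}$ by Lemma~\ref{lem:ball}. Every facet hyperplane then has distance at least $t$ from the origin, and the simplices joining the origin to the facets cover $tB$. Taking expected volumes,
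\[
t^n\vol(B)\,\Pp\{K_{n,m}\ge t\}
\le\binom mn\frac{\E[D\,\mathbf 1_{\{H\ge t\}}]}{n!}
\le\frac{e^n}{\sqrt{n!}}.
\]
Finally, $n!\ge(n/e)^n$, and $B$ contains a cube of volume $(2/\sqrt n)^n$. Hence the probability is at most $\bigl(e^{3/2}/(2t)\bigr)^n\le(3/t)^n$.
\end{proof}

\end{document}
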